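# High-dimensional generalized linear models with a discrete predictor graph: a phase transition at the tree uniqueness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Graph-based methods for generalized linear models rest on an identity from sufficient dimension reduction: the coefficient vector is proportional to the precision matrix times the vector of marginal covariances. This identity generally fails for discrete predictors. We determine what remains of it, and how many observations the coefficients then require, in logistic regression with $p$ Ising predictors. The graph has degree at most $d$, the interactions are at most $J$, and the coefficients need not be sparse. If $(d-1)\tanh J<1$, the identity holds up to an error of bounded $\ell_1$ norm, and the minimax sup-norm rate is $\sqrt{\log p/n}+\sqrt p/n$, even when the graph is unknown. If $(d-1)\tanh J>1$, a single coefficient cannot be estimated consistently from $p^{1-\delta}$ observations for any $\delta>0$, even when the law of the predictors is known. The required sample size therefore jumps from $p^{1/2}$ to $p^{1-o(1)}$ at the uniqueness threshold of the Ising model on the $d$-regular tree.

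**Keywords and phrases:** Graphical structure, generalized linear models, Ising model, linearity condition, minimax rate, phase transition.

## 1. Introduction

In many regression problems the predictors outnumber the observations. The usual remedy is to assume that few coefficients are nonzero. This is doubtful for responses such as polygenic traits, where a few large effects sit among very many small ones. The predictors, on the other hand, often have a sparse conditional independence graph. It is natural to ask what this graph alone allows us to learn about the coefficients.

Yu and Liu [21] connect the graph with linear regression through the formula $\beta^*=\Omega\gamma$, where $\Omega=\Sigma^{-1}$ is the precision matrix of the predictors $\mathbf X$ and $\gamma=\mathrm{Cov}(\mathbf X,Y)$. Zhou, Zhou and Zhang [22] carry the idea over to generalized linear models (GLMs) by sufficient dimension reduction. For a binary response their starting point is equivalent to
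$$\gamma=c_*\Sigma\beta^*\quad\text{for a scalar }c_*. \tag{1}$$
Relation (1) holds for Gaussian predictors [3], and more generally when $\mathbb E(\mathbf X\mid\beta^{*\top}\mathbf X)$ is linear [13]. The oracle inequalities of [22], however, are for bounded predictors, and its authors point out the conflict with the Gaussian graphical model. For continuous predictors the score function gives a substitute for (1) [17]. For discrete predictors that device is unavailable. Approximate versions of (1) are known for typical directions [9] and for well-spread coefficients [7].

Several works study single coefficients in high dimension. In the linear model, a sparse row of $\Omega$ can replace sparsity of $\beta^*$ [2]. Markov neighborhood regression [14] treats GLMs with Gaussian predictors and sparse coefficients. Dense logistic regression is best understood for Gaussian predictors. Sur and Candès [18] describe the maximum likelihood estimator when $p$ is a fraction of $n$. Kong and Valiant [11] estimate the signal strength from order $\sqrt p$ isotropic Gaussian observations. Closest to our problem, Chen, Liu and Mukherjee [5] combine (1) with a quadratic statistic to estimate single coefficients when $p\asymp n$. Their non-Gaussian extension restricts the coefficients and the design so that the Gaussian formulas remain asymptotically valid.

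In this paper the predictors follow an Ising model, and only the second moment of the linear predictor is restricted. Relation (1) can then be wrong by a constant. We show that its error is approximately sparse below the tree uniqueness threshold, and we use this fact to construct a minimax optimal estimator. It recovers all coefficients uniformly as soon as $n\gg\sqrt p$. Above the threshold we show that nearly $p$ observations are needed. The same threshold is known to separate easy from hard counting problems [20, 16, 8]. The transition found here is information-theoretic and involves no complexity assumption.

Section 2 gives the model and the estimator. Section 3 states the results below the threshold, and Section 4 those above it. Section 5 concludes. All proofs are in the Appendix.

## 2. Dense generalized linear models incorporating graphical structure

Let $\phi(t)=\log(1+e^t)$ and $f=\phi'$. We observe $n$ independent copies of $(\mathbf X,Y)\in\{\pm1\}^p\times\{0,1\}$, where
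$$\mathbb P(Y=1\mid\mathbf X)=f(\eta),\qquad \eta=\beta_0^*+\beta^{*\top}\mathbf X,$$
$$\mathbb P_\theta(\mathbf X=x)\propto\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j+\sum_i\theta_ix_i\Big).$$
The predictor graph $G$ joins $i$ and $j$ when $\theta_{ij}\ne0$. Fix an integer $d\ge3$ and numbers $J,H,R>0$, and let $p\ge3d$. We use the following conditions.

- (A1) $G$ has maximum degree at most $d$, $|\theta_{ij}|\le J$ and $|\theta_i|\le H$.
- (A2) $\mathbb E\eta^2\le R^2$.
- (A3) $(d-1)\tanh J<1$.

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d,J,H,R$ unless stated otherwise. Put $c_*=\mathbb Ef'(\eta)$.

Under (A1), each predictor takes either value with conditional probability at least $c$ given the others. Color $G$ with $d+1$ colors. The predictors of one color are independent given the rest, and some color carries a fraction $1/(d+1)$ of $\|b\|_2^2$. Hence $\mathrm{Var}(b^\top\mathbf X)\ge c\|b\|_2^2$ for every $b$. Together with (A2), this gives
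$$\Sigma\succeq cI,\qquad\|\beta^*\|_2\le C,\qquad c_*\ge c. \tag{2}$$

**Remark:** The logistic model is the difficult one among the three standard GLMs. Let $V_j=X_j-\mathbb E(X_j\mid\mathbf X_{-j})$, which depends only on $j$ and its neighbors. Linear regression satisfies $\mathbb E[(Y-\beta_j^*X_j)V_j]=0$, and Poisson regression satisfies $\mathbb E[Ye^{-\beta_j^*X_j}V_j]=0$; compare [15]. In these two models each neighborhood determines its coefficient, whatever $J$ is.

Coefficients smaller than $\sqrt{\log p/n}$ cannot be located, but together they may carry most of the variance of $\eta$. Our estimator, called dGLMg, represents them by one artificial Gaussian predictor. Divide the sample into three nearly equal parts.

- From the first part, compute the estimate $\hat\theta$ of Lemma S.3. Let $\hat\mu,\hat\Sigma,\hat\Omega$ be the mean, covariance and precision matrix of $\mathbb P_{\hat\theta}$.
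- From the other two parts, compute $\hat\gamma_1$ and $\hat\gamma_2$ by averaging $(\mathbf X-\mathbf X')(Y-Y')/2$ over disjoint pairs of observations. Let $\bar Y$ be the mean response.
- With $\lambda=C_1\sqrt{\log p/n}$, set
$$\hat v=\arg\min\{v^\top\hat\Sigma v:\|v-\hat\Omega\hat\gamma_1\|_\infty\le\lambda\},\qquad \hat\rho=(\hat\gamma_1^\top\hat\Omega\hat\gamma_2-\hat v^\top\hat\Sigma\hat v)_+^{1/2}.$$
- Let $\xi\sim N(0,1)$ be independent of $\mathbf X$. Define $(\hat a,\hat\beta,\hat\tau)$ as the minimizer, over the Euclidean ball of radius $C_2$, of
$$\mathbb E_{\hat\theta}\,\phi\big(a+b^\top(\mathbf X-\hat\mu)+\tau\xi\big)-a\bar Y-b^\top\hat\Sigma\hat v-\tau\hat\rho. \tag{3}$$

Here $C_1$ and $C_2$ are sufficiently large constants. The last two steps are convex programs. The quadratic statistic in $\hat\rho$ is of the kind used in [11, 5].

## 3. Theoretical properties of dGLMg

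### 3.1. The dimension reduction identity without the linearity condition

**Theorem 1.** *Under (A1) and (A3), for every $p$ and every $(\beta_0^*,\beta^*)$,*
$$\|\gamma-c_*\Sigma\beta^*\|_1\le C\|\beta^*\|_2^2.$$
*If $(d-1)\tanh J>1$, the supremum of the left side under (A1)–(A2) tends to infinity with $p$.*

The estimator also needs this error to be stable. For $\mathbf X\sim\mathbb P_\theta$, $\bar{\mathbf X}=\mathbf X-\mathbb E_\theta\mathbf X$ and $U=a+b^\top\bar{\mathbf X}+\tau\xi$, write
$$\mathcal D(U)=\mathbb E_\theta[\bar{\mathbf X}f(U)]-\Sigma_\theta b\,\mathbb E_\theta f'(U).$$
In particular, $\mathcal D(\eta)=\gamma-c_*\Sigma\beta^*$.

**Proposition 1.** *Assume (A3). Let $U,U'$ correspond to $(\theta,a,b,\tau)$ and $(\theta',a,b',\tau')$, where $\theta,\theta'$ satisfy (A1) and $\|b\|_2,\|b'\|_2\le R'$. If*
$$\|\theta-\theta'\|_\infty\le\epsilon,\qquad\|b-b'\|_\infty\le\epsilon,\qquad|\mathrm{Var}\,U-\mathrm{Var}\,U'|\le\epsilon,$$
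*then, with $C$ depending also on $R'$,*
$$|\mathbb Ef(U)-\mathbb Ef(U')|+|\mathbb Ef'(U)-\mathbb Ef'(U')|+\|\mathcal D(U)-\mathcal D(U')\|_2\le C\epsilon.$$

The hypotheses are in the sup norm, while the conclusion is in the Euclidean norm. This lets us use the convexity of (3) even when $\beta^*$ cannot be estimated in the Euclidean norm.

### 3.2. The minimax rate for dGLMg

**Theorem 2.** *Under (A1)–(A3), for every $t\ge1$, with probability at least $1-p^{-1}-t^{-2}$,*
$$\|\hat\beta-\beta^*\|_\infty\le Ct\Big(\sqrt{\frac{\log p}{n}}+\frac{\sqrt p}{n}\Big).$$

The proof uses only that $f'$ is a positive Schwartz function. It therefore also covers the probit and complementary log-log links, with $\phi$ a primitive of $f$.

Let $\mathcal R(n,p)$ be the infimum of those $\epsilon$ for which some estimator $\tilde\beta$ satisfies $\mathbb P(\|\tilde\beta-\beta^*\|_\infty>\epsilon)\le1/4$ under every distribution obeying (A1)–(A2).

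**Theorem 3.** *We have $\mathcal R(n,p)\ge c\min\{1,\sqrt{\log p/n}+\sqrt p/n\}$. This holds even if the predictors are known to be independent uniform signs. In that case the lower bound $c\min\{1,\sqrt p/n\}$ also holds for estimating $\beta_1^*/\beta_2^*$, with both coefficients bounded away from zero.*

For independent standard Gaussian predictors, (1) gives this ratio at rate $n^{-1/2}$ in every dimension. For binary predictors, even the direction of $\beta^*$ requires order $\sqrt p$ observations.

## 4. The phase transition

**Theorem 4.** *Suppose that $(d-1)\tanh J>1$.*

- *(a) For every $\delta\in(0,1)$ there is $\epsilon_\delta>0$ with the following property. For all large $p$ there is a $\theta$ satisfying (A1) such that, if $n\le p^{1-\delta}$, every estimator that knows $\theta$ satisfies*
$$\sup_{(\beta_0^*,\beta^*):\ \mathrm{(A2)}}\mathbb P(|\tilde\beta_1-\beta_1^*|\ge\epsilon_\delta)\ge\tfrac12-o(1).$$
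- *(b) $\mathcal R(n,p)\to0$ whenever $n/p\to\infty$.*

In (a), the predictor $X_1$ is a fair coin independent of all the others, like the treatment in a randomized trial. The remaining predictors simulate a circuit, which divides the population into nearly $p$ cells. A linear function of them can give each cell its own nuisance parameters.

Theorems 2–4 together give our main result.

**Corollary 1.** *If $(d-1)\tanh J<1$, then*
$$\mathcal R(n,p)\asymp\min\Big\{1,\sqrt{\frac{\log p}{n}}+\frac{\sqrt p}{n}\Big\}.$$
*Moreover,*
$$\inf\{\alpha>0:\mathcal R(\lceil p^\alpha\rceil,p)\to0\}=\begin{cases}1/2,&(d-1)\tanh J<1,\\ 1,&(d-1)\tanh J>1.\end{cases}$$

## 5. Conclusion

Below the tree uniqueness threshold, a sparse predictor graph replaces both the linearity condition and sparsity of the coefficients. Every logistic coefficient can be estimated when $p=o(n^2)$, and this range is the largest possible. Above the threshold, the graph gives no polynomial saving over $p$ observations.

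The last statement concerns the worst case, and particular strongly dependent models may be easier. We have not treated the critical case $(d-1)\tanh J=1$ or the factor $p^{o(1)}$ in Theorem 4. We have also taken expectations under $\mathbb P_{\hat\theta}$ as exact, whereas in practice they would be simulated.

## Appendix: Proofs

Let $\Gamma\supseteq G$ be a graph of degree at most $2d$. Let $T(x)$ list the monomials $x_i$ and $x_ix_j$ over its vertices and edges. We identify vectors in $\mathbb R^p$ with vectors that vanish on the edges. For a vertex set $B$ and $x\in\{\pm1\}^B$, put
$$\Lambda_x(\zeta)=\log\sum_{y:\,y_B=x}\exp\{(\theta+\zeta)^\top T(y)\}.$$
We call the vertices of $B$ pinned, and write $\Lambda$ when $B$ is empty.

**Lemma S.1.** *Under (A1) and (A3), there is $r_0>0$ such that every $\Lambda_x$ is analytic on the complex polydisc $\|\zeta\|_\infty<3r_0$. For $\|\zeta\|_\infty\le2r_0$ and complex $q,u,v$,*
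$$|D^2\Lambda_x[q,u]|\le C\min\{\|q\|_\infty\|u\|_1,\|q\|_2\|u\|_2\},\qquad |D^3\Lambda_x[q,u,v]|\le C\|q\|_\infty\|u\|_2\|v\|_2, \tag{4}$$
$$|D(\Lambda_x-\Lambda)[q]|\le C|B|\|q\|_\infty,\qquad|D^2(\Lambda_x-\Lambda)[q,v]|\le C|B|\|q\|_\infty\|v\|_\infty. \tag{5}$$
*The constants do not depend on $H$.*

Zero-free regions of this kind are known [1], as is their use in bounding correlations [6]. We prove the form needed here by Weitz's recursion [20].

*Proof.* Call the edges of $G$ strong. Consider all finite pinned models whose unpinned vertices meet at most $d$ strong edges and at most $2d$ edges in total. Take a small $e_0>0$ and put $3r_0=e_0^2$. We claim that the partition function is nonzero, and that the odds of $+1$ at an unpinned vertex $j$ equal $e^{2z_j(\zeta)}$ with $z_j$ analytic. We also claim that $|z_j(\zeta)-z_j(0)|$ is at most $e_0$ if $j$ meets at most $d-1$ strong edges, and at most $2e_0$ otherwise.

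We use induction on the number of unpinned vertices. Split $j$ into pinned copies, one for each incident edge, and change them from $+1$ to $-1$ one at a time. Telescoping gives
$$z_j=\theta_j+\zeta_j+\sum_{k\sim j}g(\theta_{jk}+\zeta_{jk},z'_k),\qquad g(a,z)=\operatorname{artanh}(\tanh a\tanh z).$$
Here $z_k'$ belongs to a model with fewer unpinned vertices, in which $k$ has lost its edge to $j$. A pinned neighbor contributes $\pm(\theta_{jk}+\zeta_{jk})$ instead.

At real arguments, $|\partial_zg|\le\tanh|a|$. The first two derivatives of $g$ are bounded on a fixed complex neighborhood of $[-J,J]\times\mathbb R$. If $j$ meets $m$ strong edges, the induction hypothesis therefore yields
$$|z_j(\zeta)-z_j(0)|\le m e_0\tanh J+Ce_0^2.$$
Since $(d-1)\tanh J<1$ and $d\tanh J<3/2$, both bounds follow for small $e_0$. Also $1+e^{2z_j}\ne0$, so the partition function is nonzero. This proves the claim.

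The complex conditional probabilities $f(\pm2z_j)$ are thus bounded, and their logarithms vary by at most $C$ on the polydisc. Pinning vertices one at a time shows that every first partial derivative of $\Lambda_x$ is bounded, and that $\Lambda_x-\Lambda$ varies by at most $C|B|$. Cauchy's estimates give (5). They also bound the absolute row sums of the symmetric matrices $D^2\Lambda_x$ and $D^3\Lambda_x[q,\cdot,\cdot]$ by $C$ and $C\|q\|_\infty$. The Schur test gives (4). ∎

We record two consequences. The first uses (4) with arbitrary real fields. The second takes $\Gamma$ to be the union of the graphs of $\theta$ and $\theta'$, both satisfying (A1):
$$\mathbb Ee^{u^\top\bar{\mathbf X}}\le e^{C\|u\|_2^2},\qquad\|\Sigma_\theta-\Sigma_{\theta'}\|_{\rm op}\le C\|\theta-\theta'\|_\infty. \tag{6}$$

In the next lemma, expectations are taken at any real parameter on $\Gamma$ within $r_0$ of $\theta$ in the sup norm. Write $\kappa(\cdot,\cdot)$ and $\kappa(\cdot,\cdot,\cdot)$ for $D^2\Lambda$ and $D^3\Lambda$ at that parameter. For $b\in\mathbb R^p$ and complex $q$, put
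$$S(q)=q^\top(T-\mathbb ET)-i\kappa(q,b).$$

**Lemma S.2.** *Under (A1) and (A3),*
$$|\mathbb E[S(q)e^{ib^\top\bar{\mathbf X}}]|\le C\|q\|_\infty\|b\|_2^2,$$
$$|\mathbb E[\{S(q)S(v)-\kappa(q,v)\}e^{ib^\top\bar{\mathbf X}}]|\le C\|q\|_\infty\|v\|_2(\|b\|_2+\|b\|_2^4).$$

*Proof.* Let $B=\{j:|b_j|>r_0\}$, and let $b'$ be $b$ with these coordinates set to zero. Then $|B|+\|b-b'\|_1\le C\|b\|_2^2$. Condition on $\mathbf X_B=x$. With the derivatives of $\Lambda_x$ evaluated at the real parameter plus $ib'$, define
$$m_x(q)=D\Lambda_x[q]-q^\top\mathbb ET-i\kappa(q,b),\qquad n_x(q,v)=D^2\Lambda_x[q,v]-\kappa(q,v).$$
The two conditional expectations equal $\chi_xm_x(q)$ and $\chi_x\{m_x(q)m_x(v)+n_x(q,v)\}$. Here $\chi_x=\mathbb E(e^{ib^\top\bar{\mathbf X}}\mid\mathbf X_B=x)$ has modulus at most one.

Expand $D\Lambda_x[q]$ to first order in $ib'$, bounding the remainder by (4). Then replace $\Lambda_x$ by $\Lambda$ using (5), and $b'$ by $b$ using (4). Each step costs $C\|q\|_\infty\|b\|_2^2$, so this bounds $|m_x(q)|$. In the same way, $|n_x(q,v)|\le C\|q\|_\infty\|v\|_2(\|b\|_2+|B|)$. Averaging over $x$ completes the proof. ∎

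For $h=f$ or $h=f'$, there is a Schwartz function $k_h$ such that
$$h(u)=h(0)+\int k_h(t)\frac{e^{itu}-1}{it}\,dt. \tag{7}$$

*Proof of Theorem 1, first assertion.* By (7) and Lemma S.2 with $b=t\beta^*$, every $q\in\mathbb R^p$ satisfies
$$|q^\top(\gamma-c_*\Sigma\beta^*)|\le C\|q\|_\infty\|\beta^*\|_2^2\int|tk_f(t)|\,dt.$$
Take the supremum over $\|q\|_\infty\le1$. The second assertion is proved after Lemma S.4. ∎

*Proof of Proposition 1.* All the quantities in the conclusion are bounded, so we may assume $\epsilon\le r_0$. Put $\delta=\theta'-\theta$ and $w=b'-b$. For $0\le z\le1$ let
$$\theta_z=\theta+z\delta,\qquad b_z=b+zw,\qquad s_z=\mathrm{Var}\,U+C\epsilon-b_z^\top\Sigma_{\theta_z}b_z.$$
By (6) and convexity of $b\mapsto b^\top\Sigma_\theta b$, we have $s_z\ge0$ when $C$ is large. Moreover $s_0-\tau^2$ and $s_1-\tau'^2$ are $O(\epsilon)$.

Fix $t\in\mathbb R$ and a unit vector $v\in\mathbb R^p$. Use the notation of Lemma S.2 at the parameter $\theta_z$ and the vector $tb_z$. Define
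$$E_z=e^{itb_z^\top\bar{\mathbf X}-t^2s_z/2},\qquad M(z)=\mathbb EE_z,\qquad N(z)=\mathbb E[S(v)E_z].$$
Put $q=\delta+itw$. Since $ds_z/dz=-2\kappa(w,b_z)-\kappa(\delta,b_z,b_z)$, differentiation at a fixed $x$ gives
$$\frac d{dz}\log\{\mathbb P_{\theta_z}(x)E_z\}=S(q)+\frac{t^2}2\kappa(\delta,b_z,b_z),\qquad\frac d{dz}S(v)=-\kappa(q,v)-it\kappa(\delta,v,b_z).$$
Consequently
$$M'=\mathbb E[S(q)E_z]+\tfrac{t^2}2\kappa(\delta,b_z,b_z)M,$$
$$N'=\mathbb E[\{S(q)S(v)-\kappa(q,v)\}E_z]-it\kappa(\delta,v,b_z)M+\tfrac{t^2}2\kappa(\delta,b_z,b_z)N.$$
By (4) and Lemma S.2, both derivatives are at most $C\epsilon|t|(1+|t|)^4$ in modulus. Replacing $s_0,s_1$ by $\tau^2,\tau'^2$ changes the endpoint values by no more than this order.

After this replacement, and up to the common factor $e^{ita}$, the endpoint values of $M$ and $N$ are $\mathbb Eh$ and $v^\top\mathcal D$ for $U$ and $U'$, with $h(u)=e^{itu}$ in place of $f$. Constant functions contribute nothing to the differences. Integrate using (7), and take the supremum over $v$. ∎

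**Lemma S.3.** *Under (A1), there is an estimator $\hat\theta$ satisfying (A1) such that $\|\hat\theta-\theta\|_\infty\le C\sqrt{\log p/n}$ with probability at least $1-1/(2p)$.*

*Proof.* We may assume that $\lambda_0=C\sqrt{\log p/n}$ is small. Every configuration of $2d+1$ predictors has probability at least $c$. Consider the empirical half log-odds of $X_i$ given $\mathbf X_A$, for all $i$ and all sets $A$ of $2d$ other vertices. By Hoeffding's inequality and a union bound, all are within $\lambda_0$ of their population values with the stated probability.

For each $i$, choose a field and at most $d$ nonzero couplings, bounded as in (A1). Require their affine function to be within $\lambda_0$ of the empirical half log-odds for every $A$ containing its support. If this is impossible, set $\hat\theta=0$. On the event above, the true row qualifies. Taking $A$ to contain both supports shows that the chosen and true affine functions differ by at most $2\lambda_0$ on the cube. The same bound follows for their coefficients. Of the two estimates of each coupling, keep one of smaller modulus. ∎

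*Proof of Theorem 2.* Let $\epsilon=t(\sqrt{\log p/n}+\sqrt p/n)$. Since $\hat\beta$ and $\beta^*$ are bounded, we may assume that $\epsilon$ is small. Put $\ell=\Omega\gamma$, so that $\ell^\top\Sigma\ell\le\mathrm{Var}\,Y\le1/4$.

Condition on the event of Lemma S.3. By (2) and (6), the matrices $\hat\Sigma-\Sigma$ and $\hat\Omega-\Omega$ have operator norm $O(\sqrt{\log p/n})$. The vectors $\hat\gamma_1,\hat\gamma_2$ are independent unbiased averages of sub-Gaussian vectors, with covariance at most $CI/n$. Hence $\hat\gamma_1^\top\hat\Omega\hat\gamma_2$ has mean $\gamma^\top\hat\Omega\gamma$ and variance $O(1/n+p/n^2)$. A union bound and Chebyshev's inequality show that, with the required overall probability,
$$\|\hat\Omega\hat\gamma_1-\ell\|_\infty\le\lambda,\qquad\hat\gamma_1^\top\hat\Omega\hat\gamma_2=\ell^\top\hat\Sigma\ell+O(\epsilon),\qquad\bar Y=\mathbb EY+O(\epsilon).$$

Thus $\ell$ is feasible in the definition of $\hat v$, and $\hat v^\top\hat\Sigma\hat v\le\ell^\top\hat\Sigma\ell$. With $w=\ell-\hat v$, we obtain
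$$\|w\|_\infty\le2\lambda,\qquad\|w\|_2\le C,\qquad\hat\rho^2=2w^\top\gamma-w^\top\Sigma w+O(\epsilon).$$
Consider the point
$$a^\circ=\mathbb E\eta,\qquad b^\circ=\beta^*-w/c_*,\qquad\tau^\circ=\hat\rho/c_*.$$
It lies in the ball of radius $C_2$. Let $U^\circ$ be its linear predictor under $\hat\theta$. Expanding the variance and using Theorem 1,
$$\mathrm{Var}\,U^\circ=\mathrm{Var}\,\eta+2c_*^{-2}w^\top(\gamma-c_*\Sigma\beta^*)+O(\epsilon)=\mathrm{Var}\,\eta+O(\epsilon).$$

Proposition 1 therefore applies to $\eta$ and $U^\circ$. At this point the derivatives of (3) in $a$ and $\tau$ are $\mathbb Ef(U^\circ)-\bar Y$ and $\tau^\circ\{\mathbb Ef'(U^\circ)-c_*\}$, which are both $O(\epsilon)$. With errors measured in $\ell_2$, the gradient in $b$ is
$$\mathcal D(U^\circ)+\hat\Sigma b^\circ\,\mathbb Ef'(U^\circ)-\hat\Sigma\hat v=\gamma-c_*\Sigma\beta^*+c_*\Sigma b^\circ-\Sigma\hat v+O(\epsilon)=O(\epsilon).$$

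It remains to check that (3) is strongly convex on the ball. Let $U$ be any linear predictor from the ball, and let $V$ be a unit linear combination of $(1,\mathbf X-\hat\mu,\xi)$. Under $\hat\theta$, (2) and (6) give $\mathbb EV^2\ge c$, $\mathbb EV^4\le C$ and $\mathbb EU^2\le C$. For a large constant $L$,
$$\mathbb E[f'(U)V^2]\ge\min_{|u|\le L}f'(u)\,\big\{\mathbb EV^2-(\mathbb EV^4\,\mathbb P(|U|>L))^{1/2}\big\}\ge c.$$
It follows that $\|\hat\beta-b^\circ\|_2\le C\epsilon$. Since $\|b^\circ-\beta^*\|_\infty\le C\lambda$, the theorem follows. ∎

*Proof of Theorem 3.* Take $\theta=0$ and $\beta_0^*=0$. The $p$ alternatives $\beta^*=ae_j$ have Kullback–Leibler divergence at most $na^2/8$ from $\beta^*=0$. Fano's inequality gives the bound $c\min\{1,\sqrt{\log p/n}\}$.

For the other term we use a mixture, as in signal detection [10]. Put $a=R/4$, and let the null predictor be $u=2aX_1+aX_2$. For $m=p-2$ and uniform signs $\omega_j$, let $S_\omega=m^{-1/2}\sum_{j\ge3}\omega_jX_j$. For small $\rho>0$, define the odd function $g$ by $\mathbb Ef(g(s)+\rho S_\omega)=f(s)$. Since $f''(s)/f'(s)=-\tanh(s/2)$, Taylor's formula gives
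$$g(s)=s+\tfrac12\rho^2\tanh(s/2)+O(\rho^4),\qquad|s|\le3a.$$
The alternative predictor $g(u)+\rho S_\omega$ is linear in $\mathbf X$ and satisfies (A2). Its first two coefficients are $\{g(3a)\pm g(a)\}/2$. The first differs from its null value by at least $c\rho^2$. So does their ratio, because $\tanh(s/2)/s$ is strictly decreasing for $s>0$.

Let $L_\omega$ be the likelihood ratio of one observation, and put $o=\omega^\top\omega'/m$. Then
$$\mathbb E_0L_\omega L_{\omega'}=1+\mathbb E\frac{\mathrm{Cov}\{f(g(u)+\rho S_\omega),f(g(u)+\rho S_{\omega'})\mid u\}}{f(u)(1-f(u))}.$$
Replacing $X_3,\dots,X_p$ by standard Gaussians one at a time changes the covariance by $O(\rho^3m^{-1/2})$. For Gaussians its modulus is at most $\rho^2|o|$. The mixture over $\omega$ therefore satisfies
$$1+\chi^2\le\mathbb E\exp\{Cn\rho^2(|o|+m^{-1/2})\}.$$
Since $\sqrt m\,o$ is sub-Gaussian, this is at most $1.01$ for $\rho^2=c\min\{1,\sqrt p/n\}$. Every test then errs with probability above $0.47$ under one of the two hypotheses. ∎

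Above the threshold we use one published result. It is the existence of nearly independent phase-correlated spins, in the form given by Cai et al. [4]. The construction is due to Sly [16], and was analyzed for the Ising model in [8]. Write $Q_\sigma$ for the law of independent signs with mean $\sigma$.

**Lemma S.4** ([4, 8]). *If $(d-1)\tanh J>1$, there are $\sigma\in(0,1)$ and $A<\infty$ with the following property. For every $t\ge2$ there is a model satisfying (A1), with zero fields and at most $t^A$ vertices, that has $t$ terminal vertices of degree at most $d-1$ whose joint law is*
$$w(x)\,\tfrac12\{Q_\sigma(x)+Q_{-\sigma}(x)\},\qquad\tfrac12\le w(x)=w(-x)\le2.$$

The cited result bounds the ratio of the terminal law to a product law, conditionally on each of two phases. We have taken its zero-field antiferromagnetic case with relative error $1/2$, kept the terminals on one side, and averaged over the global sign change. We call this model a gadget. We attach to it a label $L=\pm1$, with joint weight $w(x)Q_{L\sigma}(x)/2$.

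*Proof of Theorem 1, second assertion.* In one gadget, let $M$ be the sum of the terminals divided by $\sigma t$. Put $\eta=aM$ with $a=\sigma R$, so that (A2) holds. The variable $M$ is bounded and symmetric, and $|M|\to1$ in probability as $t\to\infty$. The terminal coordinates of $\gamma-c_*\Sigma\beta^*$ thus sum to $\sigma t\{f(a)-\frac12-af'(a)+o(1)\}$. This tends to infinity, since $f$ is strictly concave on $(0,\infty)$. ∎

The next lemma supplies priors with matching moments, a lower bound technique used for example in [12]. Put $\psi_\tau(g)=\mathbb Ef(g+\tau\xi)$.

**Lemma S.5.** *For every integer $K$ and every $a>0$, there are $b\ne b'$ in $(0,a)$ and laws $\pi,\pi'$ of $(g,\tau)$ on $[0,a]^2$ such that every polynomial of degree at most $K$ in*
$$g,\quad\tau^2,\quad\psi_\tau^{(j)}(g+b),\quad\psi_\tau^{(j)}(g-b)\qquad(0\le j\le K) \tag{8}$$
*has the same mean under $(b,\pi)$ as under $(b',\pi')$.*

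*Proof.* Fix $b\in(0,a)$. We first show that the functions (8) are algebraically independent. A polynomial relation on $[0,a]^2$ extends by analyticity to all $g\in\mathbb R$ and $\tau>0$. Represent its part of degree $r$ in the $\psi$ variables by a symmetric $r$-linear form $B_r$, whose coefficients are polynomials in $(g,\tau^2)$.

We have $f(x)=\sum_{k\le m}(-1)^{k-1}e^{kx}+(-1)^me^{(m+1)x}/(1+e^x)$. Hence, for every $m$, as $g\to-\infty$,
$$\psi_\tau^{(j)}(g\pm b)=\sum_{k=1}^m(-1)^{k-1}k^je^{\pm kb}e^{kg+k^2\tau^2/2}+O(e^{(m+1)g}),$$
where the implicit constant depends on $j,m,b,\tau$. Put $v_k=(k^je^{\pm kb})_{j,\pm}$. Substitute this expansion in the relation and compare exponentials, first in $g$ and then in $\tau^2$. For every pair $(s_1,s_2)$ we obtain
$$\sum_r\ \sum_{\sum k_i=s_1,\ \sum k_i^2=s_2}(-1)^{s_1-r}B_r(v_{k_1},\dots,v_{k_r})=0. \tag{9}$$

Suppose that $k_i>4(k_1+\dots+k_{i-1})^2$ for each $i$. Then $(s_1,s_2)$ determines the multiset $\{k_i\}$. To see this, let $k$ be its largest element and $s$ the sum of the others. A competing multiset has largest element $k'\ge s_2/s_1\ge k-s$, so its other elements sum to at most $2s$. Thus $|k^2-k'^2|\le4s^2<k$, which forces $k'=k$. Remove $k$ and repeat.

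By (9), $B_r(v_{k_1},\dots,v_{k_r})=0$ for all such tuples. Every tail of $(v_k)$ spans the whole space, because the sequences $k^je^{\pm kb}$ are linearly independent on every tail. Varying $k_r$, then $k_{r-1}$, and so on gives $B_r=0$. This proves the independence.

The vector of nonconstant monomials of degree at most $K$ in (8) therefore lies in no affine hyperplane. Choose points $(g,\tau)$ whose images form a full-dimensional simplex, and let $\pi$ be uniform on them. For $b'$ near $b$, the perturbed simplex still contains the original barycenter. The barycentric coordinates of that point define $\pi'$. ∎

*Proof of Theorem 4(a).* Constants in this proof may also depend on $\delta$.

*Step 1: a three-body interaction.* Given terminals $x_1,x_2,x_3$, add spins $y_1,y_2,y_3,z_1,z_2,z_3,z_0$. Join $y_i$ to $x_i$ and to $z_i$ with coupling $J$. Join each $y_i$ to $z_0$ with a small coupling $s<0$, and put the field $H$ on $z_0$. Join $z_1,z_2,z_3$ in a triangle with coupling $s'$. Every new spin has degree three.

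Summing out $z_0$ gives a factor proportional to
$$\exp\Big(A_1\sum_iy_i+A_2\sum_{i<j}y_iy_j+A_3y_1y_2y_3\Big).$$
Here $A_1,A_2\to0$ as $s\to0$, and $A_3=s^3(\log\cosh)'''(H)+O(s^4)>0$. Cancel $A_1$ by fields on the $y_i$. Summing out the triangle gives only a common pair coupling among the $y_i$, equal to $s'\tanh^2J+O(s'^2)$. Choose $s'$ to cancel $A_2$. Finally, summing out the $y_i$ leaves a factor proportional to $\exp(\omega x_1x_2x_3)$, where $\tanh\omega=\tanh A_3\tanh^3J>0$. Each terminal has received one new edge.

*Step 2: the predictors.* Let $q=\lfloor p^{\delta/(3A+6)}\rfloor$, and take $N=2^r$ in $(p^{1-\delta/2}/2,\,p^{1-\delta/2}]$. For $S\subseteq\{1,\dots,r\}$ write $\chi_S(u)=\prod_{j\in S}u_j$. Consider a circuit with inputs $W\in\{\pm1\}^r$ and $Z\in\{\pm1\}^q$, and with outputs
$$\chi_S(W)Z_k\qquad(S\subseteq\{1,\dots,r\},\ 0\le k\le q,\ Z_0=1).$$
Such a circuit can be built from $O(Nq)$ gates, each copying one wire or multiplying two, with each wire feeding at most two gates.

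Give each wire a gadget with $4q$ terminals. Use $q$ of them for each incident gate, and reserve another $q$ for reading the wire. A product gate receives $q$ disjoint copies of the interaction in Step 1. A copy gate receives $q$ disjoint edges with coupling $\omega$. This uses $O(Nq^{A+2})=o(p)$ spins. Add isolated uniform spins, one of which is $X_1$, to reach $p$. The resulting model satisfies (A1).

The terminals and labels have joint weight $\prod_vw(x_v)Q_{L_v\sigma}(x_v)$ times the gate factors. From now on $W$ and $Z$ denote the labels of the input wires. Flip the label and terminals of one wire, and propagate the flips through the circuit. If the wire is an input, the weight is unchanged. In particular, $(W,Z)$ is uniform.

If the wire is the output of a gate, only that gate's factor $e^{\omega V}$ changes, becoming $e^{-\omega V}$. The probability that the labels violate the gate is therefore $\mathbb E[e^{-2\omega V};\text{ the gate holds}]$. Condition on all labels and on all terminals not used by this gate. The bounds on $w$ show that the probability is at most
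$$64\Big(\frac{1-\sigma^3\tanh\omega}{1+\sigma^3\tanh\omega}\Big)^q.$$

Let $M_v$ be the sum of the reading terminals of wire $v$, divided by $\sigma q$. Given the labels and the other terminals, these terminals have density at most $4$ with respect to $Q_{L_v\sigma}$. Hence $\mathbb P(|M_v-L_v|>q^{-1/3})\le8e^{-cq^{1/3}}$.

For each cell $u\in\{\pm1\}^r$, define a vector $F_u\in\mathbb R^{1+q}$, linear in $\mathbf X$, by
$$F_u=\frac1N\sum_S\chi_S(u)\big(M_{S,0},\,q^{-1/2}M_{S,1},\dots,q^{-1/2}M_{S,q}\big).$$
Define $e_u$ in the same way with $M-L$ in place of $M$. When all gates hold,
$$F_u=\mathbf 1\{W=u\}(1,Z/\sqrt q)+e_u.$$
Parseval's identity gives $\sum_u\|e_u\|_2^2\le2\max_v|M_v-L_v|^2$.

*Step 3: a good sample.* Fix $K\ge2$ so large that $N(n/N)^K\to0$ and $Nq^{-K/4}\to0$, uniformly for $n\le p^{1-\delta}$. Index the observations by $i$. With probability tending to one:

- (i) every gate holds and $\max_v|M_v-L_v|\le q^{-1/3}$ in every observation;
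- (ii) the vectors $Z^{(i)}$ of distinct observations have inner products of modulus at most $q^{2/3}$;
- (iii) each cell contains at most $K$ observations;
- (iv) $\sum_i\|e_u^{(i)}\|_2^2\le q^{-1/2}$ for every $u$.

The first three statements follow from union bounds. For (iv), flips of $W$ permute the $e_u$ transitively and preserve $\max_v|M_v-L_v|$. Thus the variables
$$\tfrac12q^{2/3}\|e_u^{(i)}\|_2^2\,\mathbf 1\{\max_v|M_v^{(i)}-L_v^{(i)}|\le q^{-1/3}\}$$
are independent over $i$, lie in $[0,1]$ and have means at most $1/N$. Since $n\le N$, their sum exceeds $3\log p$ with probability $O(p^{-3})$. This proves (iv). We condition on predictors and labels satisfying (i)–(iv).

*Step 4: two priors.* Apply Lemma S.5 with $2K$ in place of $K$ and with $a=\sigma R/2$. Independently over cells, draw $(g_u,\tau_u)\sim\pi$ and $\zeta_u\sim N(0,I_q)$. Put $\vartheta_u=(g_u,\tau_u\zeta_u)$ and
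$$\eta=bX_1+\sum_u\vartheta_u^\top F_u.$$
The second prior uses $(b',\pi')$.

By the input symmetries, distinct variables $M_{S,k}$ are orthogonal. They are also bounded by $1/\sigma$. For fixed coefficients, therefore,
$$\mathbb E\eta^2\le a^2+\frac1{\sigma^2N}\sum_u(g_u^2+\tau_u^2\|\zeta_u\|_2^2/q).$$
So (A2) holds with probability tending to one under both priors.

*Step 5: changing one cell at a time.* We pass from $(b,\pi)$ to $(b',\pi')$ cell by cell. In the intermediate laws, the coefficient of $X_1$ depends on the cell of the observation. Consider the change at cell $u$, and let $I$ be the set of observations in it. By (ii) and (iii), there are orthonormal vectors $z_i$, $i\in I$, within $Cq^{-1/3}$ of $Z^{(i)}/\sqrt q$.

Write $\eta_i=\eta_i^0+\Delta_i$ as follows. For $i\notin I$, let $\Delta_i=\vartheta_u^\top e_u^{(i)}$, so that $\eta_i^0$ does not involve the parameters of cell $u$. For $i\in I$, let
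$$\eta_i^0=bX_{i1}+g_u+\tau_u\zeta_u^\top z_i,\qquad\Delta_i=\tau_u\zeta_u^\top(Z^{(i)}/\sqrt q-z_i)+\sum_{u'}\vartheta_{u'}^\top e_{u'}^{(i)},$$
with $b'$ in place of $b$ after the change.

The laws $\pi$ and $\pi'$ give $g$ the same mean $\bar g$. The last sum therefore has mean $\bar g(M^{(i)}_{\emptyset,0}-L^{(i)}_{\emptyset,0})$. Its centered terms are independent and sub-Gaussian, with total variance proxy $O(q^{-2/3})$. By (i), (iii), (iv) and Minkowski's inequality, under every intermediate law,
$$\mathbb E\|\Delta\|_2^K\le Cq^{-K/4}. \tag{10}$$

Code the responses as $y\in\{\pm1\}^n$, and put $P_z(y)=\prod_if(y_i(\eta_i^0+z\Delta_i))$. For complex $s$ with $|\mathrm{Im}\,s|\le1$,
$$|f(s)|+|f(-s)|\le1/\cos(\mathrm{Im}\,s/2)\le e^{(\mathrm{Im}\,s)^2/4}.$$
Thus $\sum_y|P_z(y)|\le2$ whenever $|\mathrm{Im}\,z|\,\|\Delta\|_2\le1$. By Cauchy's estimate at the points of $[0,1]$, the law $P_1$ is within $2\|\Delta\|_2^K$ in $\ell_1$ of the Taylor polynomial of degree $K-1$ at $z=0$.

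Condition on the other cells. Each Taylor coefficient is a linear combination of terms of the following form: a monomial of degree less than $K$ in $\vartheta_u$, times at most one factor $f^{(j_i)}(\eta_i^0)$, $j_i<K$, for each $i\in I$. The weights of this combination are the same before and after the change.

Complete the $z_i$ to an orthonormal basis, and integrate out $\zeta_u$ by Gaussian integration by parts. Each term becomes a polynomial of degree at most $2K$ in the variables (8), with derivatives of order at most $2K$. By Lemma S.5, the expected Taylor polynomials before and after the change are equal.

By (10), one change moves the law of the responses by $O(q^{-K/4})$ in total variation. All $N$ changes together move it by $o(1)$. The predictors have the same law under both priors, so the two laws of the whole sample are at distance $o(1)$. The assertion follows with $\epsilon_\delta=|b-b'|/2$. ∎

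*Proof of Theorem 4(b).* The functions $x\mapsto f(a+b^\top x)$ form a bounded VC-subgraph class of dimension $O(p)$. The empirical squared loss therefore deviates uniformly from its mean by $O(\sqrt{p/n})$ in expectation [19, Sections 2.6 and 2.14]. Let $\tilde\eta=\tilde\beta_0+\tilde\beta^\top\mathbf X$ minimize this loss to within $1/n$. With probability at least $3/4$,
$$\mathbb E_{\mathbf X}\{f(\tilde\eta)-f(\eta)\}^2\le\epsilon^2:=C\sqrt{p/n}.$$

Flipping coordinate $j$ changes the probability of a configuration by a bounded factor. By Markov's inequality and (A2), there are therefore two configurations differing only at $j$, at both of which $|\eta|\le C$ and $|f(\tilde\eta)-f(\eta)|\le C\epsilon$. For small $\epsilon$ this gives $|\tilde\eta-\eta|\le C\epsilon$ at both. Subtracting yields $|\tilde\beta_j-\beta_j^*|\le C\epsilon$ for every $j$. ∎
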